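\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{{\rm T}}
\newcommand{\F}{{\rm F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\St}{{\rm St}}
\newcommand{\lone}[1]{|\!|\!|#1|\!|\!|_1}
\allowdisplaybreaks

\title{The Number of Nonzeros in $\ell_1$-Penalized Trace Optimization\\ on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal components and compressed modes are commonly defined by adding an element-wise $\ell_1$ penalty to a trace objective on the Stiefel manifold. Many algorithms have been designed for this model on the premise that its solutions are sparse. We determine how sparse they are in the worst case. For normalized data, penalty $\mu$ and $p$ columns, the one-column case suggests $O(p/\mu^2)$ nonzero entries. We prove that the true order is $p^2/\mu^2$, and that a constant fraction of the entries of every global minimizer can be nonzero, however large $p$ is. The loss of sparsity also occurs for a fixed periodic nearest-neighbor Hamiltonian in each dimension $d\ge2$. We find the global minimum for this Hamiltonian up to an exponentially small error, and show that its compressed modes on a torus of side $L$ occupy on average at least $cL^{d-1}$ sites. The proof links the $\ell_1$ norm to spectral factorization through a determinant inequality of Schinzel.
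\end{abstract}

\section{Introduction}\label{sec:intro}
This paper studies the solutions of the nonsmooth problem
\begin{equation}\label{eq:prob}
\min_{X\in\St(p,n)}\Big\{F(X):=-\tfrac12\tr(X^{\T}MX)+\mu\lone{X}\Big\},
\end{equation}
where $\St(p,n)=\{X\in\bbR^{n\times p}: X^{\T}X=I_p\}$ and $\lone{X}=\sum_{ij}|X_{ij}|$. Shifting $M$ by a multiple of $I_n$, or scaling $M$ and $\mu$ together, does not change the minimizers. We therefore use the following normalization.

\begin{assumption}\label{as}
$M$ is symmetric, $0\preceq M\preceq I_n$, and $\mu>0$.
\end{assumption}

If $M$ is a covariance matrix, \eqref{eq:prob} is sparse principal component analysis (sPCA) \cite{JTU,CMSZ}. If $-M$ is a Hamiltonian, the columns of a minimizer are its compressed modes \cite{OLCO}.

{\bf Motivation and our contributions}.
Wang, Wang, Xu and Li \cite{WWXL} solve \eqref{eq:prob} by alternating an eigenvalue step, which enforces orthonormality, with soft-thresholding, which creates zeros. Their first experiment plots the sparsity of the result against $\mu$. This raises a question about the model that no convergence theorem answers: how many zeros can survive once orthonormality holds exactly?

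Let $\nnz(X)$ be the number of nonzero entries of $X$. For $p=1$ and $\mu\le1$, a minimizer has $O(1/\mu^2)$ nonzeros, whatever $n$ is. One would like the same bound per column for every $p$. It would mean that each principal component involves a bounded number of features on average, and that compressed modes need storage linear in the system size. We show that this is false.
\begin{enumerate}
\item {\em The sharp order.} Every global minimizer has $\nnz(X)\le(1+1/\mu)^2p^2$ (Theorem~\ref{thm:upper}). For all $\mu\le\mu_0$ and $p\ge p_0$, there is an $M$ for which every global minimizer has $\nnz(X)\ge cp^2/\mu^2$ and $\nnz(X)\ge cnp$ (Theorem~\ref{thm:lower}). The constants $\mu_0$, $p_0$ and $c$ are absolute.
\item {\em A fixed periodic matrix.} For each $d\ge2$ and each small $\mu$, we give a periodic nearest-neighbor matrix whose entries do not depend on the system size. On a torus with $p=L^d$ cells, we determine the global minimum of \eqref{eq:prob} up to an error exponentially small in $L$. Every global minimizer has $\nnz(X)\ge c_d\,p^{2-1/d}$, and a quantitative version holds for approximate minimizers (Theorem~\ref{thm:periodic}).
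\end{enumerate}
The mechanism is the same in both constructions. When the columns of $X$ overlap on some features, the remaining rows must form a square factor of a sparse positive definite matrix. The $\ell_1$ penalty selects a Cholesky-type factor, and that factor suffers fill-in.

{\bf Organization}.
Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:model} introduces a family of matrices built from graphs, which we analyze for expanders in Section~\ref{sec:lower} and for tori in Section~\ref{sec:periodic}. Applications and conclusions follow in Sections~\ref{sec:app} and~\ref{sec:concl}.

{\bf Notation}.
The $i$th row of $T$ is $T_i$, the coordinate vectors are $e_j$, and $\one$ is the all-ones vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute row sum. We write $\langle X,Y\rangle=\tr(X^{\T}Y)$, $t_\pm=\max\{\pm t,0\}$, and $[X;Y]$ for vertical stacking. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $d$. Note that $F$ is invariant under signed permutations of the columns.

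\section{Literature Review}\label{sec:lit}
The relevant work falls into two groups.

\subsection{Work on the Model}
Algorithms for \eqref{eq:prob} include splitting of the orthogonality constraint \cite{LO}, the manifold proximal gradient method \cite{CMSZ}, and variants of ADMM \cite{WWXL,SDH}. Their guarantees, where available, concern stationarity.

Compressed modes were introduced by Ozoli\c{n}\v{s}, Lai, Caflisch and Osher \cite{OLCO} as compactly supported substitutes for eigenfunctions. The results closest to ours are those of Barekat, Caflisch and Osher \cite{BCO}, who bound the volume of the support, and of Siegel and Tekin \cite{ST}, who prove compactness of the support for $L^1$-penalized variational problems. Both concern the continuum with a fixed number of modes. We know of no earlier result that determines how the support grows with the number of modes. Our upper bound follows the general idea of \cite{BCO}, which is to read the size of the support from the optimality condition.

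\subsection{Work on Matrix Factorization}
Fill-in in Gaussian elimination is described by chordal graphs \cite{Rose}, and it is quadratic for sparse graphs without small separators \cite{LRT}. In that theory the factor is triangular by definition. Here triangularity has to be deduced from $\ell_1$ optimality.

On $\bbZ^d$, the analogue of the Cholesky factor is the half-space spectral factor of Helson and Lowdenslager \cite{HL}. It is well known that for $d\ge2$ this factor of a trigonometric polynomial need not be a polynomial. To compare it with all other factors we use the following inequality. For a real vector $t$, put
\[
m(t)=\max\Big\{\sum_j(t_j)_+,\ \sum_j(t_j)_-\Big\},
\qquad\text{so that}\qquad \|t\|_1=2m(t)-\Big|\sum_jt_j\Big|.
\]

\begin{lemma}[Schinzel \cite{Sch}]\label{lem:sch}
Every real square matrix $T$ satisfies $|\det T|\le\prod_i m(T_i)$.
\end{lemma}

Indeed, the unit ball of $m$ is the convex hull of the vectors $\pm e_j$ and $e_j-e_k$. A square matrix with such rows has determinant $0$ or $\pm1$, and the determinant is linear in each row.

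\section{The Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, every global minimizer $X$ of \eqref{eq:prob} satisfies
\[
\lone{X}\le\Big(1+\frac1{2\mu}\Big)p,\qquad \nnz(X)\le\Big(1+\frac1\mu\Big)^2p^2 .
\]
\end{theorem}

\begin{proof}
The first bound follows from $-p/2+\mu\lone{X}\le F(X)\le F([I_p;0])\le\mu p$. The first-order condition \cite{YZS} gives a subgradient $\Xi$ of $\lone{\cdot}$ at $X$ and a symmetric $\Omega$ with
\begin{equation}\label{eq:kkt}
\mu\Xi=MX-X\Omega .
\end{equation}
Hence $X^{\T}\Xi$ is symmetric. Its $(j,k)$ entry is therefore bounded in modulus by the $\ell_1$ norm of column $j$ of $X$, and also by that of column $k$. This gives $\|X^{\T}\Xi\|_{\F}\le\lone{X}$. Moreover, $\mu(I-XX^{\T})\Xi=(I-XX^{\T})(M-\frac12I)X$. Since $|\Xi_{ij}|=1$ whenever $X_{ij}\neq0$,
\[
\nnz(X)\le\|X^{\T}\Xi\|_{\F}^2+\|(I-XX^{\T})\Xi\|_{\F}^2\le\lone{X}^2+\frac p{4\mu^2}\le\Big(1+\frac1\mu\Big)^2p^2.\qedhere
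\]
\end{proof}

\section{The Graph Model}\label{sec:model}
Let $d\ge2$, and let $\Gamma$ be a simple $2d$-regular graph with $p$ vertices. Denote its adjacency matrix by $A$ and its unsigned edge-vertex incidence matrix by $J\in\bbR^{dp\times p}$, so that $J^{\T}J=2dI+A$. Let $J_g$ be obtained from $J$ by replacing each nonzero entry $J_{ej}$ by a number $g_{ej}$, and let $H=\diag(h_j)$. With $n=(d+2)p$, put
\begin{equation}\label{eq:M}
M_\Gamma=\begin{bmatrix}\lambda I&H&0\\H&0&J_g^{\T}\\0&J_g&0\end{bmatrix},
\qquad 1\le h_j\le12d,\quad 0<g_{ej}\le\frac{\lambda}{9d}.
\end{equation}
Throughout, $\lambda\ge\lambda_0(d)$ is large. Then $\|J_g\|_2\le\lambda/4$ and $\|M_\Gamma\|_2\le2\lambda$. We work with
\[
E(X)=-\tfrac12\tr(X^{\T}M_\Gamma X)+\lone{X}+\tfrac12\lambda p .
\]
On $\St(p,n)$, this is $4\lambda F$ plus a constant for the data
\begin{equation}\label{eq:scale}
M=\frac{M_\Gamma+2\lambda I}{4\lambda},\qquad\mu=\frac1{4\lambda},
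\end{equation}
which satisfy Assumption~\ref{as}.

Partition $X=[T;U;W]$ as in \eqref{eq:M}, and write $B=[U;W]$. If $X^{\T}X+V^{\T}V=I$, then
\begin{equation}\label{eq:E}
E(X)=\lone{T}-\langle HT,U\rangle+Q(B)+\lone{B}+\tfrac\lambda2\|V\|_{\F}^2,
\end{equation}
where
\[
Q(B)=\tfrac\lambda2\|B\|_{\F}^2-\langle J_gU,W\rangle\ge\tfrac\lambda4\|B\|_{\F}^2 .
\]
On the Stiefel manifold $V=0$, and $T$ is a square factor of $I-B^{\T}B$.

Fix $b\in(10d/\lambda,11d/\lambda)$ and define
\begin{equation}\label{eq:hb}
h(b)=\frac{(1+\lambda b)\sqrt{1-b^2}-b}{1-2b^2}=1+\lambda b+O(1/\lambda)\in(1,12d).
\end{equation}
This is the value of $h$ for which $u=b$ is a critical point of $\sqrt{1-u^2}\,(1-hu)+\lambda u^2/2+u$.

\section{The Matching Lower Bound}\label{sec:lower}
In this section $d=2$. Given $\Gamma$, we first choose $b_1<\dots<b_p$ sufficiently close to $b$, and then a sufficiently small $\eta\ge0$. Set
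\[
\tau_j=\sqrt{1-b_j^2},\qquad h_j=h(b_j),\qquad g_{ej}=(1+\eta)/b_j .
\]
We minimize $E$ over the larger set $\mathbb B=\{X\in\bbR^{n\times p}:X^{\T}X\preceq I\}$. This relaxation will give the dependence on $\mu$.

\begin{lemma}\label{lem:eta0}
For $\eta=0$, the minimizer of $E$ over $\mathbb B$ is $X_0=[\diag(\tau_j);\diag(b_j);0]$, uniquely up to signed permutations of the columns.
\end{lemma}

\begin{proof}
We have $E(X)=\sum_kE_1(x_k)$, where the columns $x_k$ lie in the unit ball and $E_1(x)=-\frac12x^{\T}M_\Gamma x+\|x\|_1+\lambda/2$. Write $x=[t;y]$, $y=[u;w]$ and $s=(1-\|t\|_2^2)^{1/2}$. As in \eqref{eq:E},
\[
E_1(x)\ge\|t\|_1-12ds+\lambda s^2/4,\qquad \|t\|_1\ge1-s^2 .
\]
Thus $E_1(x)\le1$ implies $s=O(1/\lambda)$ and $\|t\|_1\le1+O(1/\lambda)$. Since $\|t\|_2^2\le\|t\|_1\max_j|t_j|$, it also implies $\|t\mp e_j\|_1=O(1/\lambda)$ for some $j$ and some sign.

Let $x$ minimize $E_1$ over the part of this sublevel set near $+e_j$. Then $x$ is a local minimizer over the ball, so $M_\Gamma x-\omega x\in\partial\|x\|_1$, with $\omega=0$ unless $\|x\|_2=1$. The equation for $t_j$ gives $\omega=\lambda+O(1)$, so $\|x\|_2=1$. For $i\ne j$ we have $|(\lambda-\omega)t_i+h_iu_i|=O(1/\lambda)<1$, so $t_i=0$. Hence
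\[
E_1(x)=\sqrt{1-\|y\|_2^2}\,(1-h_ju_j)+Q(y)+\|y\|_1 .
\]
For large $\lambda$, the right side is strictly convex on $\|y\|_2\le1/2$. The point $y=[b_je_j;0]$ satisfies its optimality condition, by \eqref{eq:hb} and $g_{ej}b_j=1$. So $x$ is column $j$ of $X_0$. Its value $f_j$ is less than $1$, the value at $y=0$.

As the $b_j$ tend to $b$, the $f_j$ tend to a common limit below $1$. Each column of a minimizer of $E$ has value at least $\min_jf_j$, and these values sum to at most $\sum_jf_j$. So each value is below $1$ when the $b_j$ are close enough to $b$. Different columns have different indices $j$, because the rows have norm at most $1$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:chol}
For small $\eta>0$, every minimizer of $E$ over $\mathbb B$ lies in $\St(p,n)$. After a signed permutation of its columns, $T$ is the Cholesky factor of a matrix whose off-diagonal entries are negative on the edges of $\Gamma$ and zero elsewhere.
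\end{lemma}

\begin{proof}
By Lemma~\ref{lem:eta0} and compactness, we may assume $X=X_0+o(1)$ as $\eta\to0$. Put $V=(I-X^{\T}X)^{1/2}$. The first-order condition for the orthonormal matrix $[X;V]$ reads $\Xi=M_\Gamma X-X\Omega$ and $V\Omega=0$. So the symmetric matrix $\Omega=X^{\T}(M_\Gamma X-\Xi)$ is bounded.

{\em The zero pattern.} For $j\ne k$, the entries of $\Xi$ belonging to $T_{jk}$ and $U_{jk}$ are $-\tau_j\Omega_{jk}+o(1)$ and $-b_j\Omega_{jk}+o(1)$. The entry belonging to $W_{ek}$ is $J_{ek}+o(1)$. Since $\Omega$ is symmetric and the entries of $\Xi$ lie in $[-1,1]$,
\[
|\Omega_{jk}|\le1/\max\{\tau_j,\tau_k\}+o(1).
\]
An entry of $X$ vanishes when the corresponding entry of $\Xi$ has modulus below $1$. As $\tau_1>\dots>\tau_p$, it follows that $T$ is upper triangular, $U$ is diagonal, and $W\ge0$ is supported on the pattern of $J$. In particular, $T$ is the Cholesky factor of $I-B^{\T}B-V^{\T}V$.

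{\em Orthonormality.} Let $T(G)$ be the upper triangular Cholesky factor of $G$, and define the smooth function
\[
\Psi(G,U)=2\tr T(G)-\one^{\T}T(G)\one-\langle HT(G),U\rangle .
\]
Then $\Psi(G,U)\le\lone{T(G)}-\langle HT(G),U\rangle$. Equality holds if the off-diagonal entries of $G$ are nonpositive, since elimination preserves this sign pattern. At $G=\diag(\tau_j^2)$ and $U=\diag(b_j)$, the gradient $\nabla_G\Psi$ has diagonal entries $(1-h_jb_j)/(2\tau_j)$ and off-diagonal entries $-1/(2\tau_{\min\{j,k\}})$. As the $b_j$ tend to $b$, it tends to
\[
\frac{(2-h(b)b)I-\one\one^{\T}}{2\sqrt{1-b^2}} .
\]
So $\nabla_G\Psi\preceq2I$ near this point. Now replace $V$ by $0$ and $T$ by $T(I-B^{\T}B)$. By \eqref{eq:E}, this lowers $E$ by at least $(\lambda/2-2)\|V\|_{\F}^2$. Hence $V=0$.

{\em Positivity of $W$.} Let $z$ collect the numbers $U_{jj}-b_j$ and $W_{ej}$, $j\in e$. Subject to $W\ge0$, it locally minimizes the smooth function
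\[
\Theta(z)=\Psi(I-B^{\T}B,U)+Q(B)+\one^{\T}B\one .
\]
The gradient at $z=0$ is $-\eta\one_W$, where $\one_W$ is the indicator of the $W$-coordinates. The second-order Taylor terms of the first summand involve only $(U_{jj}-b_j)^2$, $W_{ej}^2$ and $W_{ej}W_{ek}$, with coefficients $O(1)$. By \eqref{eq:M},
$\|\nabla^2\Theta(0)-\lambda I\|_\infty\le2\lambda/9+C\le\lambda/4$. For small $z$, therefore,
\[
\|\nabla\Theta(z)-\lambda z+\eta\one_W\|_\infty\le\lambda\|z\|_\infty/3 .
\]
The partial derivative vanishes at each nonzero coordinate of $z$, so $\lambda\|z\|_\infty\le3\eta/2$. If some $W_{ej}$ with $j\in e$ were zero, its partial derivative would be at most $-\eta/2$, contradicting minimality. So for each edge $e=\{j,k\}$, the $(j,k)$ entry $-W_{ej}W_{ek}$ of $I-B^{\T}B$ is negative. The other off-diagonal entries vanish.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $\mu_0,p_0,c>0$ with the following property. For all $0<\mu\le\mu_0$ and $p\ge p_0$, there are $n$ and $M$ satisfying Assumption~\ref{as} such that every global minimizer $X$ of \eqref{eq:prob} has
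\[
\nnz(X)\ge c\,p^2/\mu^2\qquad\text{and}\qquad\nnz(X)\ge c\,np .
\]
\end{theorem}

\begin{proof}
For all large $p$, there is a $4$-regular graph $\Gamma$ in which every set of $s\le p/2$ vertices has at least $cs$ boundary edges \cite{Bol}. A graph of treewidth $k$ has a set of at most $k+1$ vertices whose removal leaves components of size at most $p/2$ \cite{RS}. So $\Gamma$ has treewidth at least $cp$. This means that every chordal graph containing $\Gamma$ has a clique of size at least $cp$.

Because of the signs in Lemma~\ref{lem:chol}, no cancellation occurs in the Cholesky factorization. The graph of $T+T^{\T}$ is thus the elimination graph of $\Gamma$, which is chordal and contains $\Gamma$ \cite{Rose}. Hence every minimizer of $E$ over $\mathbb B$ has at least $cp^2$ nonzeros.

Next we replicate each row. Put $\mu_0=1/(4\lambda_0)$, $s=\lfloor(\mu_0/\mu)^2\rfloor$ and $\lambda=1/(4\mu\sqrt s)\ge\lambda_0$. Let
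\[
S=I_{4p}\otimes\one_s/\sqrt s,\qquad M=\frac{SM_\Gamma S^{\T}+2\lambda I}{4\lambda},\qquad n=4ps .
\]
For $X\in\St(p,n)$ we have $S^{\T}X\in\mathbb B$ and $\lone{S^{\T}X}\le\lone{X}/\sqrt s$. Therefore
\[
4\lambda F(X)+\tfrac32\lambda p\ge E(S^{\T}X)\ge\min_{\mathbb B}E .
\]
If $\bar X$ minimizes $E$ over $\mathbb B$, then $S\bar X\in\St(p,n)$ by Lemma~\ref{lem:chol}, and it attains equality. So for every global minimizer $X$ of $F$, the matrix $S^{\T}X$ minimizes $E$ over $\mathbb B$ and has orthonormal columns. This forces $X=SS^{\T}X$, and $\nnz(X)=s\nnz(S^{\T}X)\ge csp^2$. Both bounds follow.
\end{proof}

\section{Periodic Matrices}\label{sec:periodic}
The entries of $M$ in Section~\ref{sec:lower} were tuned to $p$. We now fix all entries and let the system grow, so compactness no longer locates the minimizers. Let $\Gamma$ be the nearest-neighbor graph on $(\bbZ/L\bbZ)^d$, with $L\ge40$ and $p=L^d$. Take $H=hI$ and $J_g=gJ$. The numbers $h$ and $g$ will be determined by $\lambda$, $b$ and one more parameter $\beta>0$, which is small in terms of $d$ and $\lambda$. None of these depends on $L$.

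\subsection{The Candidate Solution}
Put
\[
B_*=[bI;\beta J],\qquad q=1-b^2-2d\beta^2,\qquad\theta=\beta^2/q,\qquad\kappa=\sqrt{q(1-2d\theta)} .
\]
Then $G_*:=I-B_*^{\T}B_*=q(I-\theta A)$ and $G_*\one=\kappa^2\one$. For $\|B\|_2<1$, let $\chi(B)=\frac12\log\det(I-B^{\T}B)$. The next lemma constructs the half-space factor of $G_*$.

\begin{lemma}\label{lem:factor}
There are a number $\tau\in[\kappa,\sqrt q]$, independent of $L$, and a matrix $T_*$ with $T_*^{\T}T_*=G_*$ and $T_*\one=\kappa\one$. The diagonal entries of $T_*$ lie in $(0,\tau]$ and its other entries are nonpositive. Moreover,
\begin{equation}\label{eq:logdet}
\chi(B_*)\ge p\log\tau-p\theta^{L/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of lexicographically positive vectors in $\bbZ^d$. For $\nu:\bbZ^d\to\bbR$, write $\tilde\nu(z)=\nu(-z)$ and $\|\nu\|=\sum_z|\nu(z)|\theta^{-\|z\|_1/2}$. This norm is submultiplicative under convolution. For small $\theta$, the map
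\[
\nu\mapsto\theta(1+\|\nu\|_2^2)\sum_{l=1}^d\delta_{e_l}+(\tilde\nu*\nu)\one_{\mathcal C}
\]
is a contraction of the set of $\nu\ge0$ supported on $\mathcal C$ with $\|\nu\|\le2d\sqrt\theta$. Its fixed point satisfies
\[
(\delta_0-\tilde\nu)*(\delta_0-\nu)=(1+\|\nu\|_2^2)\Big(\delta_0-\theta\sum_l(\delta_{e_l}+\delta_{-e_l})\Big).
\]
Define $\tau=(q/(1+\|\nu\|_2^2))^{1/2}$ and $T_*=\tau(I-N_*)$, where $(N_*)_{xy}$ is the sum of $\nu(z)$ over $z\equiv y-x \pmod L$. Then $T_*^{\T}T_*=G_*$. Summing the last display gives $\tau(1-\|\nu\|_1)=\kappa$.

Since $\mathcal C$ is closed under addition, $\nu^{*k}(0)=0$ for $k\ge1$. Hence $\tr N_*^k\le p\theta^{L/2}\|\nu\|^k$. Now \eqref{eq:logdet} follows from $\chi(B_*)=\log\det T_*=p\log\tau-\sum_{k\ge1}\tr(N_*^k)/k$.
\end{proof}

Let $\rho_0$ and $\rho_1$ be the diagonal and nearest-neighbor entries of $q^{-1}(I-\theta A)^{-1}$ on the infinite lattice $\bbZ^d$. By the Neumann series, the corresponding entries of $G_*^{-1}$ differ from them by at most $C(2d\theta)^{L-1}\le\theta^{L/2}$. With the abbreviation $a=2-hb$, define $h$ and $g$ by the linear system
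\begin{subequations}\label{eq:hg}
\begin{align}
-h\tau+\lambda b-2dg\beta-a\tau b\rho_0+b/\kappa&=-1,\\
\lambda\beta-gb-a\tau\beta(\rho_0+\rho_1)+2\beta/\kappa&=-1 .
\end{align}
\end{subequations}
At $\beta=0$ the system is nonsingular, with solution $h=h(b)$ and $g=1/b$. Fix $\epsilon=1/(100d)$. For $\lambda$ large and then $\beta$ small, the bounds in \eqref{eq:M} therefore hold, and
\begin{equation}\label{eq:small}
g\beta\le\tfrac18,\qquad1\le a\le2,\qquad\|B_*\|_2^2\le\tfrac{\epsilon}{100},\qquad1-\tfrac\epsilon{100}\le\kappa\le\tau\le1 .
\end{equation}
The matrix $X_*=[T_*;B_*]$ lies in $\St(p,n)$. Since $\lone{T_*}=2\tr T_*-p\kappa$,
\begin{equation}\label{eq:f}
E(X_*)\le pf,\qquad f:=a\tau-\kappa+\tfrac\lambda2(b^2+2d\beta^2)-2dgb\beta+b+2d\beta .
\end{equation}

\subsection{Global Optimality}
Let $X=[T;B]\in\St(p,n)$ be arbitrary. Call row $i$ of $T$ {\em regular} if $\max_j|T_{ij}|\ge1-\epsilon$ and $\|T_i\|_1\le1+\epsilon$. The large entries of different regular rows lie in different columns. After a signed permutation of the columns, we may thus assume that every regular row satisfies
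\begin{equation}\label{eq:reg}
T_{ii}\ge1-\epsilon,\qquad\sum_{j\ne i}|T_{ij}|\le2\epsilon .
\end{equation}
Put $D=B-B_*$, and let $\ell$ be the sum of the absolute values of the entries of $D$ outside the support of $B_*$. Define
\begin{gather*}
m_i=\max\{m(T_i),\tfrac12\},\qquad\sigma_i=|T_i\one|,\qquad
\phi_i=a\Big(m_i-\tau-\tau\log\frac{m_i}\tau\Big)+\frac{(\sigma_i-\kappa)^2}{2\kappa}\ge0,\\
\Phi=\sum_i\phi_i,\qquad\gamma=\sum_i\log m_i-\chi(B_*)+\langle B_*G_*^{-1},D\rangle .
\end{gather*}
Call row $i$ {\em short} if $\|T_i\|_2^2\le1-\epsilon/2$. Rows with $m(T_i)<1/2$ are short, because $\|t\|_2^2\le2m(t)^2$.

\begin{lemma}\label{lem:rows}
There are at most $C\|D\|_{\F}^2$ short rows, and
\[
\sum_{i\ {\rm irregular}}(1+\|T_i\|_1)\le C(\Phi+\|D\|_{\F}^2).
\]
\end{lemma}

\begin{proof}
The matrices $I-TT^{\T}$ and $B^{\T}B$ have the same eigenvalues, and $B^{\T}B\preceq\frac\epsilon4I+2D^{\T}D$ by \eqref{eq:small}. The diagonal of a symmetric matrix is majorized by its eigenvalues, so
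\[
\sum_i\big(1-\|T_i\|_2^2-\epsilon/4\big)_+\le2\|D\|_{\F}^2 .
\]
This proves the first claim.

An irregular row with $\|T_i\|_1\le1+\epsilon/3$ is short, since $\|T_i\|_2^2\le(1-\epsilon)(1+\epsilon/3)$. If instead $\|T_i\|_1>1+\epsilon/3$, then $2(m_i-\tau)-(\sigma_i-\kappa)\ge\epsilon/4$, so $\phi_i\ge c$. Also $\phi_i\ge m_i/2$ for $m_i\ge10$. Hence $1+\|T_i\|_1\le1+2m_i\le C\phi_i$ for these rows.
\end{proof}

The quantity $\gamma$ is the gap in Schinzel's inequality, with $\log|\det T|$ replaced by its linearization in $B$. Since $T$ may be singular, Lemma~\ref{lem:sch} does not bound $\gamma$ directly. The next lemma removes the nearly singular directions at a cost that does not depend on $p$.

\begin{lemma}\label{lem:gamma}
We have $\gamma\ge-\frac18(\Phi+\ell)-C\|D\|_{\F}^2$.
\end{lemma}

\begin{proof}
Differentiating $\chi(B)=\frac12\log\det\left[\begin{smallmatrix}I&B\\B^{\T}&I\end{smallmatrix}\right]$ twice shows that
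\begin{equation}\label{eq:taylor}
\chi(\hat B)\ge\chi(B_*)-\langle B_*G_*^{-1},\hat B-B_*\rangle-2\|\hat B-B_*\|_{\F}^2\qquad\text{if }\|\hat B\|_2\le\tfrac12 .
\end{equation}

{\em Removing the large directions.} Split $D=D'+D''$, where $D'$ keeps the entries of modulus at most $\epsilon$ on the support of $B_*$. That support has at most $2$ entries per row and $2d+1$ per column. Hence $\|D'\|_2\le1/8$ and $\lone{D''}\le\ell+\|D\|_{\F}^2/\epsilon$.

Let $\Pi$ be the orthogonal projector onto the span of the right singular vectors of $D''$ with singular value above $1/4$, and let $k$ be its rank. From $\Pi\preceq16D''^{\T}D''$ we get
\begin{equation}\label{eq:Pi}
k\le16\|D\|_{\F}^2,\qquad\sum_j\sqrt{\Pi_{jj}}\le4\lone{D''}\le C(\ell+\|D\|_{\F}^2).
\end{equation}
The matrix $\hat B=B(I-\Pi)$ has norm at most $1/2$. Also $\hat B-B_*=D-B\Pi$, where $B\Pi$ is a contraction of rank at most $k$. So \eqref{eq:taylor} gives
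\begin{equation}\label{eq:chihat}
\chi(\hat B)\ge\chi(B_*)-\langle B_*G_*^{-1},D\rangle-C\|D\|_{\F}^2 .
\end{equation}

{\em The corresponding left subspace.} Let $Z$ be an orthonormal basis matrix of $\ker\Pi$. Then $TZ$ has full column rank. Let $Z'$ be an orthonormal basis matrix of its range, and put $\Pi'=I-Z'Z'^{\T}$. Since $\Pi'TZ=0$ and $\|T\|_2\le1$, we have $T^{\T}\Pi'T\preceq\Pi$. By \eqref{eq:reg}, every vector $y$ satisfies
\[
\|T^{\T}y\|_1\ge(1-3\epsilon)\sum_{i\ \rm regular}|y_i|-\sum_{i\ \rm irregular}|y_i|\,\|T_i\|_1 .
\]
Take the expectation for a centered Gaussian $y$ with covariance $\Pi'$. The variance of $y_i$ is $\Pi'_{ii}\le1$, and that of $(T^{\T}y)_j$ is at most $\Pi_{jj}$. With \eqref{eq:Pi} and Lemma~\ref{lem:rows}, this yields
\begin{equation}\label{eq:Pi2}
\sum_i\sqrt{\Pi'_{ii}}\le C(\Phi+\ell+\|D\|_{\F}^2).
\end{equation}

{\em The determinant.} We have $e^{\chi(\hat B)}=|\det(Z'^{\T}TZ)|$. Expand this by the Cauchy--Binet formula, over sets $\mathcal I$ of $k$ deleted rows and $\mathcal J$ of $k$ deleted columns of $T$. Deleting entries of a vector does not increase $m$. So by Lemma~\ref{lem:sch} and $m_i\ge1/2$, each minor of $T$ that appears has modulus at most $2^k\prod_im_i$.

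Complementary minors of an orthogonal matrix have equal modulus. The minor of $Z$ with the rows $\mathcal J$ deleted therefore has modulus $(\det\Pi_{\mathcal J\mathcal J})^{1/2}\le\prod_{j\in\mathcal J}\sqrt{\Pi_{jj}}$. The same holds for $Z'$ and $\Pi'$. For $x_j\ge0$ and $\delta>0$, we have $\sum_{|\mathcal J|=k}\prod_{j\in\mathcal J}x_j\le\delta^{-k}\exp(\delta\sum_jx_j)$. Hence
\[
\chi(\hat B)\le\sum_i\log m_i+k\log\frac2{\delta^2}+\delta\sum_j\Big(\sqrt{\Pi_{jj}}+\sqrt{\Pi'_{jj}}\Big).
\]
Choose $\delta$ small in terms of $d$, and use \eqref{eq:Pi}, \eqref{eq:chihat} and \eqref{eq:Pi2}.
\end{proof}

\begin{lemma}\label{lem:main}
Every $X\in\St(p,n)$ normalized by \eqref{eq:reg} satisfies
\[
E(X)-pf+\theta^{L/3}\ge\tfrac14\big(\gamma_++\Phi+\ell+\|D\|_{\F}^2\big).
\]
\end{lemma}

\begin{proof}
For $i\le p$, the $i$th row of $D$ is $D_i=U_i-be_i^{\T}$. Direct substitution gives
\begin{align*}
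\|T_i\|_1-h\langle T_i,U_i\rangle&=(am_i-\sigma_i)-h\tau D_{ii}+\psi_i,\\
am_i-\sigma_i&=a\tau+a\tau\log\frac{m_i}\tau-\frac\kappa2-\frac{\sigma_i^2}{2\kappa}+\phi_i,
\end{align*}
where
\[
\psi_i=hb(m_i-T_{ii})-h\langle T_i-\tau e_i^{\T},D_i\rangle-2\big(m_i-m(T_i)\big).
\]
By orthonormality,
\[
\sum_i\sigma_i^2=p-\|B\one\|_2^2\le p\kappa^2-2\langle B_*\one\one^{\T},D\rangle .
\]
Insert these relations into \eqref{eq:E}, and use \eqref{eq:logdet} and the definitions of $\gamma$ and $f$. We obtain
\begin{equation}\label{eq:master}
E(X)-pf\ge a\tau\gamma+\Phi+Q(D)+\Big(\lone{B}-\lone{B_*}+\langle Y,D\rangle\Big)+\sum_i\psi_i-2p\theta^{L/2},
\end{equation}
where
\[
Y=\begin{bmatrix}(\lambda b-h\tau)I-g\beta(2dI+A)\\(\lambda\beta-gb)J\end{bmatrix}-a\tau B_*G_*^{-1}+\frac1\kappa B_*\one\one^{\T}.
\]

On the support of $B_*$, the entries of $Y$ are within $\theta^{L/2}$ of $-1$, by \eqref{eq:hg}. Elsewhere they have modulus at most $1/4$, by \eqref{eq:small}. Therefore
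\begin{equation}\label{eq:breg}
\lone{B}-\lone{B_*}+\langle Y,D\rangle\ge\tfrac34\ell+2\sum_i(U_{ii})_--\|D\|_{\F}^2-Cp\theta^L .
\end{equation}

It remains to bound the $\psi_i$. For a regular row,
\[
\psi_i=h(m_i-T_{ii})U_{ii}-h(m_i-\tau)D_{ii}-h\sum_{j\ne i}T_{ij}D_{ij}.
\]
Here $0\le m_i-T_{ii}\le2\epsilon$, $2\epsilon h\le1/4$ and $\phi_i\ge c(m_i-\tau)^2$. So
\[
\psi_i\ge-\tfrac14(U_{ii})_--\tfrac14\phi_i-CD_{ii}^2-\tfrac14\sum_{j\ne i}|D_{ij}| .
\]
For an irregular row and any $\delta>0$,
\[
\psi_i\ge-2h\|D_i\|_2-\one_{\{i\ \rm short\}}\ge-\delta-h^2\|D_i\|_2^2/\delta-\one_{\{i\ \rm short\}} .
\]
By Lemma~\ref{lem:rows}, with $\delta$ small in terms of $d$, the irregular rows contribute at least $-\Phi/4-C\|D\|_{\F}^2$ in total.

Combining these bounds with \eqref{eq:master} and \eqref{eq:breg} gives
\[
E(X)-pf+Cp\theta^{L/2}\ge a\tau\gamma+\tfrac12(\Phi+\ell)+(\lambda/4-C)\|D\|_{\F}^2 .
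\]
We have $a\tau\gamma\ge\frac14\gamma_+-2\gamma_-$, and Lemma~\ref{lem:gamma} bounds $\gamma_-$. No constant $C$ depends on $\lambda$, so the coefficient of $\|D\|_{\F}^2$ is at least $1/4$ for large $\lambda_0$. Finally, $CL^d\theta^{L/2}\le\theta^{L/3}$ for all $L$ when $\theta$ is small.
\end{proof}

\subsection{The Support of a Near-Minimizer}
We now use the near-equality in Schinzel's inequality. It forces $T$ to behave like a triangular matrix over long distances. We write $l\sim k$ for adjacency in $\Gamma$.

\begin{lemma}\label{lem:R}
Suppose that $\gamma_++\Phi+\ell+\|D\|_{\F}^2\le\zeta^2$, where $0<\zeta\le\theta^6$. Then there are an entrywise nonnegative matrix $R$ and an orientation of the edges of $\Gamma$ with the following properties.
\begin{enumerate}
\item[{\rm(a)}] $R_{kj}-\theta\sum_{l\sim k}R_{lj}=(\tau/q)T_{jk}+O(\zeta)$ for all $j$ and $k$.
\item[{\rm(b)}] $R_{jk}R_{kj}\le C\zeta$ for $j\ne k$.
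\item[{\rm(c)}] If a directed path of length at most $r$ leads from $j$ to $k$, then $R_{jk}\ge(\theta/2)^r$.
\item[{\rm(d)}] Every vertex has exactly $d$ incoming and $d$ outgoing edges.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rows}, all rows are regular. Hence $\|T^{-1}-I\|_\infty\le4\epsilon$, $m_i=\tau+O(\zeta)$ and $T_i\one=\kappa+O(\zeta)$. All absolute row and column sums of $D$ are $O(\zeta)$, so $\|T^{\T}T-G_*\|_\infty=O(\zeta)$. By \eqref{eq:taylor} with $\hat B=B$,
\[
\prod_im_i\le e^{3\zeta^2}|\det T| .
\]

Fix $j$, and put $u=T^{-1}e_j$ and $\omega=\max_k(u_k)_-$. Replacing row $j$ of $T$ by $v^{\T}$ multiplies the determinant by $v^{\T}u$. Lemma~\ref{lem:sch}, with $v=e_j$ or $v=e_j-e_k$, thus gives $m_j(u_j+\omega)\le1+\zeta$. The positive off-diagonal entries of $T_j$ sum to $m_j-T_{jj}$, so
\[
1=T_ju\le T_{jj}u_j+4\epsilon(m_j-T_{jj})+2\epsilon\omega\le1+\zeta-\tfrac12(m_j-T_{jj}).
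\]
Hence $m_j-T_{jj}\le2\zeta$. Define $N_{jk}=(T_{jk})_-/\tau$ and $R=(I-N)^{-1}=\sum_{s\ge0}N^s$. Then $\|T-\tau(I-N)\|_\infty$ and $\|R-\tau T^{-1}\|_\infty$ are $O(\zeta)$. Using $u_j\le(1+\zeta)/m_j$ and $\tau/\kappa\le(1-2d\theta)^{-1/2}$, we get
\begin{equation}\label{eq:Rsum}
1\le R_{jj}\le1+C\zeta,\qquad\sum_{k\ne j}R_{jk}\le\frac\tau\kappa-1+C\zeta\le d\theta+C\theta^2 .
\end{equation}
Statement (a) follows from $(T^{\T}T)T^{-1}=T^{\T}$.

The entry $R_{jl}$ is the total $N$-weight of the walks from $j$ to $l$. Splitting walks at their first visit to a vertex $k\ne j$ gives
\begin{equation}\label{eq:walk}
R_{jk}R_{kl}\le R_{kk}(R_{jl}-\delta_{jl}).
\end{equation}
Taking $l=j$ proves (b).

Let $j\sim k$. Since $T_{jk}\ge-\tau R_{jk}$ and $\tau^2\le q$, statement (a) gives $R_{jk}+R_{kj}\ge\theta-C\zeta$. By (b), the smaller of the two terms is at most $C\zeta/\theta$. So exactly one of them is at least $\theta-\theta^2$. Orient the edge from $j$ to $k$ if that term is $R_{jk}$. Then (c) follows from \eqref{eq:walk} and \eqref{eq:Rsum} by induction along a shortest directed path. By \eqref{eq:Rsum}, no vertex has more than $d$ outgoing edges. There are $dp$ edges in all, which proves (d).
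\end{proof}

\begin{theorem}\label{thm:periodic}
Let $d\ge2$ and $\lambda\ge\lambda_0(d)$, let $\beta>0$ be sufficiently small, and define $h$ and $g$ by \eqref{eq:hg}. The following statements hold for all $L\ge40$.
\begin{enumerate}
\item[{\rm(a)}] The global minimum $E_{\min}$ of $E$ over $\St(p,n)$ satisfies
\[
pf-\theta^{L/3}\le E_{\min}\le E(X_*)\le pf .
\]
\item[{\rm(b)}] Let $r$ be an integer with $1\le r\le L/40$. If $X\in\St(p,n)$ and $E(X)\le E_{\min}+\theta^{13r}$, then each of the first $p$ rows of $X$ has at least $c\,r^{d-1}$ entries of modulus greater than $\theta^{6r}$.
\item[{\rm(c)}] Every global minimizer of \eqref{eq:prob} with the data \eqref{eq:scale} satisfies $\nnz(X)\ge c\,pL^{d-1}=c\,p^{2-1/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (a) follows from \eqref{eq:f} and Lemma~\ref{lem:main}. Statement (c) is the case $r=\lfloor L/40\rfloor$ of (b). To prove (b), normalize $X$ by \eqref{eq:reg} and put $\zeta=\theta^{6r}$. Lemma~\ref{lem:main} gives
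\[
\gamma_++\Phi+\ell+\|D\|_{\F}^2\le8\theta^{13r}\le\zeta^2,
\]
so Lemma~\ref{lem:R} applies. Fix a vertex $j$, and identify the box of radius $r+1$ around it with a box in $\bbZ^d$.

{\em Two large sets.} For $s\le r$, let $\mathcal F_s$ be the set of vertices reached from $j$ by directed paths of length at most $s$. Let $\mathcal P_s$ be the set of vertices from which $j$ is so reached. By the Loomis--Whitney inequality \cite{LW}, a finite set $\mathcal S\subset\bbZ^d$ has at least $2d|\mathcal S|^{1-1/d}$ boundary edges. By Lemma~\ref{lem:R}(d), half of the boundary edges of $\mathcal F_s$ point outward, and each vertex receives at most $d$ of them. Thus
\[
|\mathcal F_{s+1}|\ge|\mathcal F_s|+|\mathcal F_s|^{1-1/d},
\]
and the same holds for $\mathcal P_s$. It follows that $\mathcal P_r$ and $\mathcal F_r\setminus\{j\}$ each have at least $cr^d$ vertices.

{\em Row $j$ separates them.} Put $\mathcal K=\{k:|T_{jk}|>\zeta\}$. Let $x\in\mathcal P_r$ and $y\in\mathcal F_r\setminus\{j\}$. By Lemma~\ref{lem:R}(b) and (c),
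\[
R_{xj}\ge(\theta/2)^r,\qquad R_{yj}\le C\zeta(2/\theta)^r=C2^r\theta^{5r}.
\]
Join $x$ to $y$ by the lattice path that corrects the coordinates one after another. It has length at most $2r$. By Lemma~\ref{lem:R}(a), $R_{kj}\ge\theta R_{lj}-C\zeta$ whenever $l\sim k$ and $k\notin\mathcal K$. If the path avoided $\mathcal K$, we would get
\[
R_{yj}\ge2^{-r}\theta^{3r}-C\theta^{6r}.
\]
For small $\theta$, this contradicts the upper bound for every $r\ge1$. So each of these paths meets $\mathcal K$.

{\em Counting.} There are at least $cr^{2d}$ such paths. If a path passes through a given vertex while correcting a given coordinate, then $d-1$ of the $2d$ coordinates of $(x,y)$ are determined. So each vertex lies on at most $d(2r+1)^{d+1}$ of the paths. Hence $|\mathcal K|\ge cr^{d-1}$.
\end{proof}

\section{Applications}\label{sec:app}

\begin{example}[sPCA and splitting methods]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the average number of features in a sparse principal component has worst-case order $p/\mu^2$. No solver for \eqref{eq:prob} can avoid this, since iterates that converge to a global minimizer eventually contain its support.

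Theorem~\ref{thm:periodic}(b) makes this quantitative. Let $X_k$ and $Z_k$ be the orthonormal and soft-thresholded iterates of a splitting method such as NEPvADMM \cite{WWXL}, applied to the periodic problem. If $E(X_k)\le E_{\min}+\theta^{13r}$ and $\|X_k-Z_k\|_{\F}\le\theta^{6r}$ for some $r\le L/40$, then $\nnz(Z_k)\ge cpr^{d-1}$.
\end{example}

\begin{example}[Compressed modes]
In Section~\ref{sec:periodic}, $-M_\Gamma$ is a nearest-neighbor Schr\"odinger operator on a $\bbZ^d$-periodic graph with $d+2$ sites per cell. Take one mode per cell, and keep the operator and the penalty fixed. By Theorem~\ref{thm:periodic}(c), the average support of a compressed mode grows at least like $L$ in two dimensions and like $L^2$ in three. So the supports are not bounded uniformly in the system size.

The corresponding factor in one dimension shows no such fill-in. There the fixed point $\nu$ in Lemma~\ref{lem:factor} is supported at a single point, and $T_*$ has two nonzeros per row.
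\end{example}

\begin{example}[Test problems with a known optimum]
The experiments in \cite{WWXL} compare the objective values of different solvers with one another. Theorem~\ref{thm:periodic}(a) supplies instances of arbitrarily large size, with overlapping columns, on which solvers can be compared with the global minimum itself.
\end{example}

\section{Conclusion}\label{sec:concl}
Minimizers of an $\ell_1$-penalized trace on the Stiefel manifold have, in the worst case, on the order of $p^2/\mu^2$ nonzeros. Superlinear growth already occurs for a fixed periodic nearest-neighbor matrix in two dimensions.

The results have two limits. First, most of the additional entries are small. By Theorem~\ref{thm:upper}, at most $(1+1/(2\mu))p/t$ entries exceed a threshold $t$ in modulus, so a fixed reporting threshold hides the growth. Second, we have treated matrices only. Whether the supports of compressed modes of a continuum Schr\"odinger operator also grow with the number of modes is not settled here.

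\begin{thebibliography}{99}
\bibitem{BCO} Barekat, F., Caflisch, R., Osher, S.: On the support of compressed modes. SIAM J. Math. Anal. 49, 2573--2590 (2017)
\bibitem{Bol} Bollob\'as, B.: The isoperimetric number of random regular graphs. European J. Combin. 9, 241--244 (1988)
\bibitem{CMSZ} Chen, S., Ma, S., So, A.M.C., Zhang, T.: Proximal gradient method for nonsmooth optimization over the Stiefel manifold. SIAM J. Optim. 30, 210--239 (2020)
\bibitem{HL} Helson, H., Lowdenslager, D.: Prediction theory and Fourier series in several variables. Acta Math. 99, 165--202 (1958)
\bibitem{JTU} Jolliffe, I.T., Trendafilov, N.T., Uddin, M.: A modified principal component technique based on the LASSO. J. Comput. Graph. Statist. 12, 531--547 (2003)
\bibitem{LO} Lai, R., Osher, S.: A splitting method for orthogonality constrained problems. J. Sci. Comput. 58, 431--449 (2014)
\bibitem{LRT} Lipton, R.J., Rose, D.J., Tarjan, R.E.: Generalized nested dissection. SIAM J. Numer. Anal. 16, 346--358 (1979)
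\bibitem{LW} Loomis, L.H., Whitney, H.: An inequality related to the isoperimetric inequality. Bull. Amer. Math. Soc. 55, 961--962 (1949)
\bibitem{OLCO} Ozoli\c{n}\v{s}, V., Lai, R., Caflisch, R., Osher, S.: Compressed modes for variational problems in mathematics and physics. Proc. Natl. Acad. Sci. USA 110, 18368--18373 (2013)
\bibitem{RS} Robertson, N., Seymour, P.D.: Graph minors. II. Algorithmic aspects of tree-width. J. Algorithms 7, 309--322 (1986)
\bibitem{Rose} Rose, D.J.: Triangulated graphs and the elimination process. J. Math. Anal. Appl. 32, 597--609 (1970)
\bibitem{Sch} Schinzel, A.: An inequality for determinants with real entries. Colloq. Math. 38, 319--321 (1978)
\bibitem{SDH} Si, W., Deng, Z., Huang, W.: A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301 (2026)
\bibitem{ST} Siegel, J., Tekin, O.F.: Compact support of $L^1$ penalized variational problems. Commun. Math. Sci. 15, 1771--1790 (2017)
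\bibitem{WWXL} Wang, J., Wang, L., Xu, R.Y.D., Li, R.-C.: Nonlinear eigen-approach ADMM for sparse optimization on Stiefel manifold. arXiv:2406.01885 (2024)
\bibitem{YZS} Yang, W.H., Zhang, L.-H., Song, R.: Optimality conditions for the nonlinear programming problems on Riemannian manifolds. Pac. J. Optim. 10, 415--434 (2014)
\end{thebibliography}

\end{document}
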